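\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\ba{\mathbf a}
\def\la{\langle}
\def\ra{\rangle}
\def\qed{\hfill$\diamondsuit$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{{\bf A Universal Gaussian Coupling For \\ Linear Random Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered i.i.d.\ field on $\Z^d$ with unit variance is coupled with Gaussian white noise so that the pair is stationary and the difference has small spectral density on a prescribed nested family of small symmetric sets of frequencies. One such coupling gives a strong approximation, uniform over rectangles, for every linear field built on these innovations with square summable coefficients. Up to a power of the logarithm, the error is at most the size of the largest innovation times the square root of the largest variance per site. A functional form of Ibragimov's theorem follows, under a growth condition on the variances and no other condition on the coefficients. For innovations with Pareto tails the exponent in that condition is best possible.
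\end{abstract}

\section{Introduction}

Let $\xi_x,\ x\in\Z^d$, be independent with a common distribution $F$ of mean $0$ and variance $1$, and let $\ba\in\ell^2(\Z^d)$ be a non-zero real array with norm $\|\ba\|$. The linear field $X_y=\sum_x a_{y-x}\xi_x$ has, over a finite region $\Gamma\subset\Z^d$, the sum
$$
S=S(\ba,\Gamma)=\sum_{y\in\Gamma}X_y=\la b,\xi\ra,\qquad b_x=b_x(\ba,\Gamma)=\sum_{y\in\Gamma}a_{y-x},
$$
with standard deviation $\sigma=\sigma(\ba,\Gamma)=\|b\|$. A {\it coupling} is a joint law for $\xi$ and a field $\gamma$ of independent standard normal variables. It is {\it stationary} if it is invariant under translations. Given a coupling, put $\tilde S=\la b,\gamma\ra$. This is the corresponding sum for the Gaussian field with the same covariances as $X$.

A rectangle is a non-empty product of intervals of integers. Let $\Lambda_n=\{1,\dots,n\}^d$, and let
$$
\Delta_n=\max_\Gamma|S-\tilde S|,\qquad \sigma_n=\max_\Gamma\sigma(\ba,\Gamma),\qquad V_n=\max_\Gamma{\sigma^2(\ba,\Gamma)\over\#\Gamma},
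$$
the maxima being over all rectangles $\Gamma\subset\Lambda_n$. Write $\|\cdot\|_p$ for the norm of $L^p(P)$. Let $M(N)$ be the $L^2$ norm of the maximum of $N$ independent copies of $|\xi_0|$, and put $M_n=M(n^d)$.

It is shown below that there is a stationary coupling, depending only on $F$ and $d$, for which
\be\label{eq:main}
\|\Delta_n\|_2\le C_d\,(\log n)^{d+3/2}M_n\sqrt{V_n}
\ee
for every $\ba\in\ell^2(\Z^d)$ and every $n\ge2$. Long memory, negative dependence, anisotropy and irregular growth of the variances are all allowed. Since $V_n\le\|\ba\|\sigma_n$, the whole process of rectangular sums is within $o_P(\sigma_n)$ of its Gaussian counterpart once $\sigma_n/\|\ba\|$ is of larger order than $M_n^2(\log n)^{2d+3}$. For bounded innovations this asks only for polylogarithmic growth of $\sigma_n$. For Pareto tails of index $p>2$ it asks for slightly more than $n^{2d/p}$, and that exponent cannot be lowered. The powers of $\log n$ are not claimed to be optimal.

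The source of (\ref{eq:main}) is a fact about the innovations alone, Theorem \ref{thm:spec}. The frequencies may be ranked in any measurable, symmetric way, and $\gamma$ may then be chosen to agree with $\xi$ most closely at those that come first. For bounded innovations, the spectral density of $\xi-\gamma$ is $O(u\log(e/u))$ on the first fraction $u$ of the frequencies, for all $u$ at once. Apart from the logarithm, this cannot be improved in general.

Ibragimov \cite{I62} proved that, for $d=1$ and intervals $\Gamma$, divergence of $\sigma$ alone makes $S/\sigma$ asymptotically normal. Mallik and Woodroofe \cite{MW} obtained the same conclusion for rectangles in the plane, uniformly in $\ba$, and remarked that their method gives no functional statement. Some further hypothesis is needed for one \cite{WW04}. The usual hypotheses are regular variation of the variances or the coefficients \cite{D70,DMP11,WLG03}, or summability conditions \cite{P10,W07}, or, for fields with long memory, a product form for $\ba$ \cite{W14}. Strong approximation of independent summands at the best rates is due to Koml\'os, Major and Tusn\'ady \cite{KMT}, and Rio \cite{R93} treated sums indexed by sets. Bonnerjee and Karmakar \cite{BK26} recently approximated rectangular sums of weakly dependent, possibly non-linear, fields by sums of {\it independent} normal variables, and found that an error of order $n^{(d-1)/2}$ then appears. That term is absent from (\ref{eq:main}) because $\tilde S$ keeps the covariances of $S$.

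The proof starts from an idea of Eldan, Mikulincer and Zhai \cite{EMZ}. They embed the summands in martingales, replace the random covariance at each instant by its mean, and revert to a trivial bound when few martingales are still running. Here the replacement is made by a matrix that is triangular in frequency, in the spirit of the coarse-to-fine order of \cite{KMT}. This is what lets one coupling serve all coefficients. Frequency by frequency couplings of two {\it Gaussian} fields appear in \cite{BM19}.

\section{Generalities}

Throughout, $C$ denotes a positive constant that depends at most on $d$ and may change from line to line. Let $m$ be normalized Lebesgue measure on $\T^d=[-\pi,\pi]^d$. Put $\hat c(\theta)=\sum_xc_xe^{\imath x\cdot\theta}$ and $D_\Gamma=\widehat{1_\Gamma}$, so that $|\hat b|=|\hat\ba||D_\Gamma|$. For $0<u\le1$ let
$$
J(K)=\int_{|z|>K}z^2F\{dz\},\qquad \psi(u)=\inf_{K>0}\Big[K^2u\log{e\over u}+J(K)\Big],
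$$
and let $\psi(0)=0$. Then $\psi$ is concave and non-decreasing, and $\psi(u)\to0$ as $u\to0$. If $F$ has bounded support, then $\psi(u)=O(u\log(e/u))$.

Three standard results are used.

{\it Skorokhod's embedding} (\cite{Du}, Chapter 8). Let $W$ be a Brownian motion. There are $U,U'\ge0$, jointly independent of $W$, such that the exit time $\tau$ of $W$ from $(-U,U')$ satisfies $W(\tau)\sim F$, $E(\tau\mid U,U')=UU'$ and $E\tau=1$.

{\it Bernstein's inequality} \cite{Pi94}. Let $Y_x$ be finitely many independent centered vectors in a Euclidean space, with $\sum E\|Y_x\|^2\le A^2$ and $\|Y_x\|\le B$. Then
\be\label{eq:bern}
\Big(E\Big\|\sum Y_x\Big\|^p\Big)^{1/p}\le C(A\sqrt p+Bp),\qquad p\ge2.
\ee

{\it Davis's inequality} \cite{Da76}. A continuous martingale $Y$ with $Y_0=0$ and quadratic variation $[Y]$ satisfies
\be\label{eq:davis}
\|Y_t\|_p^2\le Cp\,\big\|[Y]_t\big\|_{p/2},\qquad p\ge2.
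\ee

Let
$$
q(t)=P[\tau>t],\qquad \psi_0(u)=\int_0^\infty\min\{u,q(t)\}\,dt,\qquad v_N=M(N)^2\log N.
$$
The function $\psi_0$ is continuous and non-decreasing, since $\int q=1$.

\begin{lem}\label{lem:psi}
For $0\le u\le1$ and $N\ge2$, $\psi_0(u)\le C\psi(u)$ and $\psi(1/N)\le Cv_N/N$.
\end{lem}

{\it Proof}. Given $U$ and $U'$ with $U'\ge U$ and $U'>K$, the motion exits at $U'$ with probability $U/(U+U')$. The conditional mean of $W(\tau)^21_{\{|W(\tau)|>K\}}$ is therefore at least $UU'/2$. The case $U>U'$ is symmetric, so
$$
E[\tau;\ \max(U,U')>K]\le2J(K).
$$
On the complementary event $\tau$ is at most the exit time from $(-K,K)$, which exceeds $K^2t$ with probability at most $Ce^{-t}$. With $T=K^2\log(1/u)$ it follows that
$$
\psi_0(u)\le uT+E(\tau-T)_+\le K^2u\log(1/u)+CK^2u+2J(K),
$$
which is the first assertion. For the second take $K=2M(N)$. All of $N-1$ copies of $|\xi_0|$ are at most $K$ with probability at least $3/4$. Considering the disjoint events that exactly one of $N$ copies exceeds $K$ gives $M(N)^2\ge{3\over4}NJ(K)$. \qed

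The coupling is first built on a finite torus $G=(\Z/n\Z)^d$. Let $I=E_1+\dots+E_h$ be a decomposition of the identity on $\R^G$ into non-zero, mutually orthogonal projections that commute with translations. Each $E_j$ has constant diagonal, so $m_j=\|E_je_x\|^2$ is the same for every coordinate vector $e_x$. Put
$$
s_j=m_1+\dots+m_j,\qquad |c|_s^2=\sum_js_j\|E_jc\|^2 .
$$
Thus $s_h=1$.

\begin{prop}\label{prop:finite}
There is a coupling on $G$ for which
\be\label{eq:fin1}
E\la c,\xi-\gamma\ra^2\le8\sum_j\psi_0(s_j)\|E_jc\|^2,\qquad c\in\R^G.
\ee
Moreover, $\xi-\gamma=\delta^N+\eta^N-\zeta^N$ for each integer $N\ge2$. Here each of $\eta^N$ and $\zeta^N$ is a centered i.i.d.\ field, whose one-site law depends only on $F$ and $N$ and has variance at most $Cv_N/N$, and
\be\label{eq:fin2}
\|\la c,\delta^N\ra\|_p\le Cp^{3/2}\sqrt{v_N}\,|c|_s,\qquad p\ge\max(2,\log N).
\ee
All these fields are jointly stationary.
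\end{prop}

{\it Proof}. Take independent copies $(W_x,U_x,U'_x,\tau_x),\ x\in G$, of the embedding, and put $\xi_x=W_x(\tau_x)$. Let $W'$ be an independent Brownian motion in $\R^G$. Use the filtration generated by $W$ and $W'$, with all $U_x,U'_x$ known at time $0$. Let $Q_t$ be the diagonal matrix with entries $I_x=1_{\{\tau_x>t\}}$, so that $\xi=\int_0^\infty Q_t\,dW$. The argument $t$ will often be omitted.

Let $\Pi_l={1\over2}E_l+\sum_{j>l}E_j$, and define
$$
L={1\over q}\sum_l\Pi_l(Q-qI)E_l .
$$
When $q(t)=0$, put $L=0$; in that case $Q_t=0$ almost surely. Then $q(L+L^{\top})=Q-qI$, and therefore
\be\label{eq:gram}
Q+qLL^{\top}=q(I+L)(I+L)^{\top}.
\ee
This says that the block matrices $[\,Q,\ \sqrt qL\,]$ and $[\,\sqrt q(I+L),\ 0\,]$ have rows with the same Gram matrix. So the first equals the second times an orthogonal matrix $O_t$. By the Gram--Schmidt procedure, $O_t$ can be taken to be a Borel function of $(Q_t,q(t))$. By L\'evy's theorem $\int O_t\,d(W,W')$ is a Brownian motion in $\R^G\times\R^G$. Call its first half $W''$. Then $Q\,dW+\sqrt qL\,dW'=\sqrt q(I+L)\,dW''$, that is,
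\be\label{eq:key}
Q\,dW-\sqrt q\,dW''=\sqrt q\,L\,(dW''-dW').
\ee
Put $\gamma=\int_0^\infty\sqrt q\,dW''$. Since $q$ is deterministic with integral $1$, the $\gamma_x$ are independent and standard normal.

Fix $c$. At time $t$ split it as $c=c^-+c^+$, where $c^-=\sum_{j:s_j\le q(t)}E_jc$. Let $Y_t$ be the integral up to $t$ of $\la c,Q\,dW-\sqrt q\,dW''\ra$. Applying (\ref{eq:key}) to $c^-$ only,
$$
dY=\sqrt q\,\la L^{\top}c^-,dW''-dW'\ra+\la Qc^+,dW\ra-\sqrt q\,\la c^+,dW''\ra .
$$
This is a sum of four stochastic differentials, so
\be\label{eq:qv}
{d[Y]\over dt}\le4\Big(2q\|L^{\top}c^-\|^2+\|Qc^+\|^2+q\|c^+\|^2\Big).
\ee
At a fixed time the $I_x$ are independent with mean $q$, and
$$
\sqrt q\,L^{\top}c^-={1\over\sqrt q}\sum_x(I_x-q)w_x,\qquad w_x=\sum_l(\Pi_lc^-)_x\,E_le_x .
$$
The vectors $w_x$ are not random, and $\|w_x\|^2=\sum_lm_l(\Pi_lc^-)_x^2$. Hence
\be\label{eq:wsum}
\sum_x\|w_x\|^2\le\sum_lm_l\sum_{j\ge l}\|E_jc^-\|^2=|c^-|_s^2 .
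\ee
The mean of the right side of (\ref{eq:qv}) is thus at most
$$
8\big(|c^-|_s^2+q\|c^+\|^2\big)=8\sum_j\min\{s_j,q\}\|E_jc\|^2,
$$
and integration over $t$ gives (\ref{eq:fin1}).

Next let $T=\inf\{t\ge0:q(t)\le1/N\}$, and put
$$
\eta^N=\int_T^\infty Q\,dW,\qquad\zeta^N=\int_T^\infty\sqrt q\,dW'',\qquad \delta^N=\xi-\gamma-\eta^N+\zeta^N .
$$
Then $\la c,\delta^N\ra=Y_T$. The fields $\eta^N$ and $\zeta^N$ are i.i.d., centered, and of variance $\int_T^\infty q$. Since $\psi_0(1/N)=T/N+\int_T^\infty q$, Lemma \ref{lem:psi} bounds this variance by $Cv_N/N$ and also gives $T\le Cv_N$.

Let $t<T$, so that $q>1/N$, and let $p\ge\max(2,\log N)$. Note that $|(E_jc)_x|\le\sqrt{m_j}\,\|E_jc\|$. By the Cauchy--Schwarz inequality,
$$
\|w_x\|^2\le|c|_s^2\sum_lm_l\sum_{j\ge l,\ s_j\le q}{m_j\over s_j}=|c|_s^2\sum_{j:s_j\le q}m_j\le q\,|c|_s^2 .
$$
With (\ref{eq:wsum}) and (\ref{eq:bern}), this shows that $\sqrt q\,\|L^{\top}c^-\|$ has $L^p$ norm at most $Cp|c|_s$. In the same way,
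$$
(c^+_x)^2\le|c|_s^2\sum_{j:s_j>q}{m_j\over s_j}\le(1+\log N)|c|_s^2\le2p\,|c|_s^2,
$$
because the first term of the sum is at most $1$ and each later one is at most $\log(s_j/s_{j-1})$. Also $q\|c^+\|^2\le|c|_s^2$. So (\ref{eq:bern}), applied to the scalars $(I_x-q)(c_x^+)^2$, shows that $\|Qc^+\|^2$ has $L^p$ norm at most $Cp^2|c|_s^2$. By (\ref{eq:qv}) and Minkowski's inequality, $\|[Y]_T\|_{p/2}\le CTp^2|c|_s^2$. Now (\ref{eq:davis}) gives (\ref{eq:fin2}).

Finally, translate all the fields by one independent, uniformly distributed element of $G$. This makes them jointly stationary and leaves the law of each i.i.d.\ field unchanged. The bounds are preserved because translation of $c$ does not alter $\|E_jc\|$. \qed

Call a measurable function $r:\T^d\to[0,1]$ a {\it ranking} if $r(-\theta)=r(\theta)$ and $m\{r\le u\}\le u$ for all $u\ge0$. Write $|c|_r^2=\int|\hat c|^2r\,dm$.

\begin{thm}\label{thm:spec}
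Let $F$ have mean $0$ and variance $1$, and let $r$ be a ranking. There is a stationary coupling on $\Z^d$ for which $\xi-\gamma$ has a spectral density $f$ with respect to $m$, and
\be\label{eq:spec}
f(\theta)\le C\psi(r(\theta))\quad\hbox{for almost every }\theta .
\ee
Moreover, for every integer $N\ge2$, $\xi-\gamma=\delta^N+\eta^N-\zeta^N$, where each of $\eta^N$ and $\zeta^N$ is a centered i.i.d.\ field of variance at most $Cv_N/N$, and
\be\label{eq:mom}
\|\la c,\delta^N\ra\|_p\le Cp^{3/2}\sqrt{v_N}\,|c|_r
\ee
for all $c\in\ell^2(\Z^d)$ and $p\ge\max(2,\log N)$.
\end{thm}

{\it Proof}. By Lusin's theorem there are even continuous functions $r_k:\T^d\to[0,1]$ with $m\{r_k\ne r\}\le1/k$. Then $m\{r_k\le u\}\le u+1/k$. Let $r_k'=\min(1,r_k+2/k)$, and let $\mu_k$ be the uniform distribution on the Fourier frequencies of $G_k=(\Z/n_k\Z)^d$. Choose $n_k\ge k$ so large that two conditions hold.

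The first is that $\mu_k\{r_k\le u\}\le u+2/k$ for all $u\ge0$. This can be arranged because the sets are closed, the grid measures converge weakly to $m$, and by monotonicity only finitely many values of $u$ need be controlled. The second is that the integrals of $e^{\imath x\cdot\theta}r_k'$ and of $e^{\imath x\cdot\theta}\psi_0(r_k')$ against $\mu_k$ are within $1/k$ of those against $m$ whenever $|x|\le k$.

Apply Proposition \ref{prop:finite} on $G_k$, taking for $E_1,E_2,\dots$ the Fourier projections on the level sets of $r_k$ in increasing order. They are real because $r_k$ is even. By the first condition, $s_j\le r_k'$ on the $j$th level set. Extend the fields periodically to $\Z^d$. For finitely supported $c$, the sum in (\ref{eq:fin1}) and the quantity $|c|_s^2$ are then at most
$$
\int|\hat c|^2\psi_0(r_k')\,d\mu_k\qquad\hbox{and}\qquad\int|\hat c|^2r_k'\,d\mu_k .
$$
By the second condition, and since $r_k'\to r$ in measure, these converge to $\int|\hat c|^2\psi_0(r)\,dm$ and $|c|_r^2$.

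Each of the countably many variables $\xi_x,\gamma_x,\eta_x^N,\zeta_x^N$ has a law that does not depend on $k$. Their joint laws therefore converge along a subsequence. The limit is stationary, and each of the fields $\xi,\gamma,\eta^N,\zeta^N$ is i.i.d.\ in the limit because $n_k\to\infty$. Fatou's lemma gives (\ref{eq:mom}) and
$$
E\la c,\xi-\gamma\ra^2\le8\int|\hat c|^2\psi_0(r)\,dm
$$
for finitely supported $c$, and then, by truncation, for all real $c\in\ell^2(\Z^d)$. The spectral measure of $\xi-\gamma$ is even and at most $4m$, so it has an even density. Taking $\hat c$ to be the indicator of an arbitrary symmetric set and using Lemma \ref{lem:psi} gives (\ref{eq:spec}). \qed

The ranking can be adapted to any finite family of regions. Here and later it is useful that
\be\label{eq:triv}
\sigma(\ba,\Gamma)\le\|\ba\|\,\#\Gamma .
\ee

\begin{cor}
Let ${\cal G}$ be a finite family of non-empty finite regions. Put $\lambda=\int\max_{\cal G}|D_\Gamma|\,dm$ and $N=2\,\#{\cal G}\,\max_{\cal G}\#\Gamma$. There is a stationary coupling, depending only on $F$ and ${\cal G}$, such that for every $\ba$
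$$
\Big\|\max_{\cal G}|S-\tilde S|\Big\|_2\le C(\log N)^2M(N)\Big(\lambda\,\|\ba\|\max_{\cal G}\sigma(\ba,\Gamma)\Big)^{1/2}.
$$
\end{cor}

{\it Proof}. By Markov's inequality, $r=\min(1,\lambda/\max_{\cal G}|D_\Gamma|)$ is a ranking. For $\Gamma\in{\cal G}$, $|b|_r^2\le\lambda\int|\hat\ba|^2|D_\Gamma|\,dm\le\lambda\|\ba\|\sigma$. With $p=2+\log N$, the $L^p$ norm of a maximum of $\#{\cal G}$ variables is at most $e$ times the largest of their $L^p$ norms. So (\ref{eq:mom}) gives the stated bound for $\max|\la b,\delta^N\ra|$. By (\ref{eq:triv}),
$$
E\max_{\cal G}\la b,\eta^N\ra^2\le{Cv_N\over N}\sum_{\cal G}\sigma^2\le Cv_N\|\ba\|\max_{\cal G}\sigma ,
$$
and likewise for $\zeta^N$. This suffices because $\lambda\ge1$. \qed

\section{Rectangles}

One ranking serves for rectangles of every size and position. Let
$$
\omega(\theta)=\prod_{i=1}^d{|\theta_i|\over\pi},\qquad g(u)=m\{\omega\le u\}=u\sum_{k=0}^{d-1}{\log^k(1/u)\over k!},\qquad r=g(\omega).
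$$
The function $g$ is increasing and concave on $[0,1]$, and $r$ is a ranking. Throughout this section the coupling is the one that Theorem \ref{thm:spec} provides for this $r$. It depends only on $F$ and $d$.

\begin{prop}\label{prop:one}
If $\Gamma$ is a rectangle and $\sigma=\sigma(\ba,\Gamma)\ge\|\ba\|$, then
$$
E(S-\tilde S)^2\le C\sigma^2\,\psi\big(g(\|\ba\|/\sigma)\big).
$$
\end{prop}

{\it Proof}. For a rectangle $|D_\Gamma|\,\omega\le1$. Under the probability measure $\sigma^{-2}|\hat b|^2dm$, the mean of $\omega$ is therefore at most $\sigma^{-2}\int|\hat\ba||\hat b|\,dm\le\|\ba\|/\sigma$. Use (\ref{eq:spec}) and Jensen's inequality for the concave non-decreasing function $\psi\circ g$. \qed

Since $\tilde S/\sigma$ is standard normal, this contains the theorems of \cite{I62} and of \cite{MW}, Corollary 2. The uniformity in $F$ asserted there is retained, because $\psi$ depends on $F$ only through $J$.

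Two deterministic estimates are needed to treat all rectangles together.

\begin{lem}\label{lem:det}
For $n\ge2$, with maxima over the rectangles $\Gamma\subset\Lambda_n$,
$$
\max_\Gamma|b(\ba,\Gamma)|_r^2\le C(\log n)^{2d-1}V_n,\qquad \sum_x\max_\Gamma b_x(\ba,\Gamma)^2\le Cn^d(\log n)^{2d}V_n .
$$
\end{lem}

{\it Proof}. Let $H(\theta)=\prod_i\min(n,\pi/|\theta_i|)$, so that $|D_\Gamma|\le H$. For $l\in\Lambda_n$ let $K_l=|D_R|^2/\#R$ be the Fej\'er kernel of the rectangle $R=\prod_i\{1,\dots,l_i\}$. Then
\be\label{eq:fejer}
\int K_l\,dm=1,\qquad\int|\hat\ba|^2K_l\,dm\le V_n .
\ee
In one dimension $K_l(\theta)\ge4l/\pi^2$ whenever $l\le\pi/|\theta|$. Choosing $l_i$ to be the largest power of two not exceeding $\min(n,\pi/|\theta_i|)$ shows that
\be\label{eq:H}
H\le C\sum_l K_l ,
\ee
where $l$ runs over the points of $\Lambda_n$ whose coordinates are powers of two. There are at most $C(\log n)^d$ of these.

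Since $\omega\le1/H$ and $1\le H\le n^d$, $r\le g(1/H)\le C(\log n)^{d-1}/H$. Thus $|b|_r^2\le C(\log n)^{d-1}\int|\hat\ba|^2H\,dm$, and (\ref{eq:fejer}) and (\ref{eq:H}) give the first assertion.

For the second let $A_x(\theta)=\sum_{y\in\Lambda_n}a_{y-x}e^{\imath y\cdot\theta}$. Then $b_x=\int A_x\overline{D_\Gamma}\,dm$, so
$$
\max_\Gamma b_x^2\le\int H\,dm\int|A_x|^2H\,dm .
$$
Expanding the squares gives $\sum_x|A_x|^2=n^d\,|\hat\ba|^2*K_{\mathbf n}$, where ${\mathbf n}=(n,\dots,n)$ and convolution is with respect to $m$. By (\ref{eq:H}),
$$
\sum_x\max_\Gamma b_x^2\le Cn^d(\log n)^d\sum_l\int|\hat\ba|^2\,(K_l*K_{\mathbf n})\,dm .
$$
It is enough to show that $K_l*K_{\mathbf n}$ is a convex combination of the kernels $K_k,\ k\in\Lambda_n$, for then each integral is at most $V_n$. By taking products, it suffices to do so for $d=1$. The Fourier coefficients are then $z_j=(1-|j|/l)_+(1-|j|/n)_+$. They are convex in $j\ge0$, being a product of non-negative, non-increasing convex sequences, and they vanish for $j\ge l$. Hence
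$$
z_j=\sum_{k=1}^lk\,(z_{k-1}-2z_k+z_{k+1})\,(1-|j|/k)_+ .
$$
The weights are non-negative and sum to $z_0=1$. \qed

\begin{thm}\label{thm:max}
Let $F$ have mean $0$ and variance $1$. For the coupling of this section, every $\ba\in\ell^2(\Z^d)$ and every $n\ge2$,
$$
\|\Delta_n\|_2\le C(\log n)^{d+3/2}M_n\sqrt{V_n}\le C(\log n)^{d+3/2}M_n\sqrt{\|\ba\|\sigma_n}.
$$
For each fixed $\ba$ and $\epsilon>0$, $\Delta_n=O\big((\log n)^{d+2+\epsilon}M_n\sqrt{V_n}\big)$ almost surely.
\end{thm}

{\it Proof}. Use the decomposition of Theorem \ref{thm:spec} with $N=n^d$, so that $v_N=dM_n^2\log n$. There are at most $N^2$ rectangles in $\Lambda_n$. With $p=2+\log N$, (\ref{eq:mom}) and Lemma \ref{lem:det} give
$$
\Big\|\max_\Gamma|\la b,\delta^N\ra|\Big\|_2\le N^{2/p}\max_\Gamma\|\la b,\delta^N\ra\|_p\le C(\log n)^{d+3/2}M_n\sqrt{V_n}.
$$
For $\eta^N$, insert independent random signs, at the cost of a factor $4$ in the second moment. Given $\eta^N$, each signed sum is subgaussian with variance parameter at most $\sum_x(\eta_x^N)^2\max_\Gamma b_x^2$. The usual bound for the maximum of $N^2$ subgaussian variables and Lemma \ref{lem:det} yield
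$$
E\max_\Gamma\la b,\eta^N\ra^2\le C\log n\cdot{v_N\over N}\sum_x\max_\Gamma b_x^2\le C(\log n)^{2d+2}M_n^2V_n .
$$
The same holds for $\zeta^N$, and the first inequality follows. The second is a consequence of (\ref{eq:triv}).

Along $n=2^k$ the almost sure bound follows from Chebyshev's inequality and the Borel--Cantelli lemma. It extends to all $n$ because $\Delta_n$, $M_n$ and $V_n$ are non-decreasing, $M_{2n}^2\le2^dM_n^2$, and $V_{2n}\le2^dV_n$. For the last inequality, cut a rectangle into at most $2^d$ rectangles with sides at most $n$. \qed

If $X$ has a bounded spectral density, then $V_n$ is bounded. If in addition $F$ has an exponential moment, then $M_n=O(\log n)$ and the error is polylogarithmic. With no such restriction on $\ba$, there is the following functional form of Ibragimov's theorem.

\begin{cor}\label{cor:func}
Let $n\to\infty$ along any sequence, the array $\ba$ being allowed to depend on $n$. Suppose that either
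$$
{\sigma_n\over\|\ba\|\,M_n^2(\log n)^{2d+3}}\to\infty ,
$$
or $E|\xi_0|^p<\infty$ for some $p>2$ and $V_n=O(\sigma_n^2/n^d)$. Then $\Delta_n/\sigma_n\to0$ in $L^2$. In particular, the processes
$$
{1\over\sigma_n}\,S\Big(\ba,\prod_{i=1}^d\{1,\dots,\lfloor nt_i\rfloor\}\Big),\qquad t\in[0,1]^d,
$$
converge weakly in the uniform norm if and only if their Gaussian counterparts do, and the limits agree.
\end{cor}

{\it Proof}. Use the second bound of Theorem \ref{thm:max} in the first case. In the other case use the first bound, together with $M_n\le n^{d/p}\|\xi_0\|_p$. \qed

\section{Sharpness}

The first result shows that, for bounded skewed innovations, (\ref{eq:spec}) and (\ref{eq:main}) can in general be improved only by logarithmic factors.

\begin{prop}
Suppose that $E\xi_0^3\ne0$ and $E\xi_0^4<\infty$. There is a $\kappa>0$, depending on $F$ and $d$, with the following properties.

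{\rm(a)} For every stationary coupling and every cube $B=[-t,t]^d$ with $0<t\le\pi$, the spectral density $f$ of $\xi-\gamma$ satisfies $\int_Bf\,dm\ge\kappa\,m(B)^2$.

{\rm(b)} If $\ba=1_{\Lambda_l}$ with $1\le l\le n$, then $\|\Delta_n\|_2\ge\kappa\sqrt{V_n}$ for every coupling.
\end{prop}

For comparison, if $F$ has bounded support, the ranking $r=(\max_i|\theta_i|/\pi)^d$ gives $\int_Bf\,dm=O\big(m(B)^2\log(e/m(B))\big)$. In (b), $V_n/\|\ba\|^2$ is of order $l^d$, which covers its whole possible range from $1$ to $n^d$.

\medskip
{\it Proof}. Let $c$ be non-negative, summable and not zero, and put $Y=\la c,\xi\ra$ and $Z=\la c,\gamma\ra$. For any coupling,
$$
|E\xi_0^3|\sum c_x^3=|E(Y^3-Z^3)|\le\|Y-Z\|_2\,\|Y^2+YZ+Z^2\|_2 .
$$
The last factor is at most $C(E\xi_0^4)^{1/2}\|c\|^2$, and $\|c\|^4\le\sum c_x\sum c_x^3$. So
\be\label{eq:low}
\|Y-Z\|_2\ge\kappa'\,\|c\|^2\Big/\sum c_x
\ee
with $\kappa'>0$ depending only on $F$.

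For (a), take $\hat c(\theta)=\prod_i(1-|\theta_i|/t)_+$. Then $c\ge0$, $\sum c_x=1$ and $\|c\|^2=3^{-d}m(B)$, while $\|Y-Z\|_2^2\le\int_Bf\,dm$. For (b), take $c=b(\ba,\Lambda_l)$. Its sum is $l^{2d}$ and it has at most $(2l)^d$ non-zero terms, so the ratio in (\ref{eq:low}) is at least $(l/2)^d$. On the other hand $V_n\le\sup|\hat\ba|^2=l^{2d}$. \qed

For the tails in the next result $M_n=O(n^{d/p})$. Thus, for fixed $\ba$, Corollary \ref{cor:func} applies along any sequence on which $\sigma_n\ge n^\beta$ with $\beta>2d/p$. No smaller exponent will do.

\begin{prop}
Let $p>2$, and suppose that $y^pP[|\xi_0|>y]$ is a positive constant for all large $y$. For each $\beta<2d/p$ there are a fixed $\ba\in\ell^2(\Z^d)$ and integers $n_k\to\infty$ such that $\sigma_{n_k}\ge n_k^\beta$ for all large $k$ and, whatever couplings are used,
$$
\liminf_{k\to\infty}P[\Delta_{n_k}>\sigma_{n_k}]\ge{1\over4}.
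$$
\end{prop}

{\it Proof}. Let $h_l=1_{[1,l]}-1_{[l+1,2l]}$ on $\Z$, and let $u^l=(2l)^{-d/2}h_l^{\otimes d}$, a unit vector. For any interval, the array $b$ formed from $h_l$ is a difference of two tents of height $l$ and base $2l$. For the interval $[1,l]$ it equals $l$ at the origin and changes by at most $2$ at each step. Taking products,
$$
\sigma(u^l,\Gamma)\le Cl^d\ \hbox{ for all rectangles }\Gamma,\qquad\sigma(u^l,\Lambda_l)\ge l^d/C,
$$
and $b_0(u^l,\Lambda_l)=(l/2)^{d/2}$.

Fix $\alpha>0$ with $\beta<d\alpha<2d/p$, and note that $\alpha<1$. Put
$$
l_k=\lceil n_k^\alpha\rceil,\qquad\epsilon_1=1,\qquad\epsilon_{k+1}=n_k^{-d},\qquad\ba=\sum_k\epsilon_ku^{l_k},
$$
where $n_k\ge2n_{k-1}$ is chosen so large that $1/\epsilon_k+\sum_{j<k}l_j^d\le\log n_k$. For a rectangle in $\Lambda_{n_k}$, the terms with $j<k$ change $b$ by at most $C\log n_k$ in norm. By (\ref{eq:triv}), those with $j>k$ change it by at most $2$. Writing $n=n_k$ and $l=l_k$, it follows that
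$$
\sigma_n=n^{d\alpha+o(1)},\qquad B:=b_0(\ba,\Lambda_l)=n^{d\alpha/2+o(1)} .
$$

The number $N$ of sites $x$ with $\Lambda_l+x\subset\Lambda_n$ is asymptotic to $n^d$. For each of them, $S(\ba,\Lambda_l+x)=B\xi_x+R_x$, where $R_x$ is independent of $\xi_x$ and $ER_x^2\le\sigma_n^2$. Choose $y$ so that $NP[|\xi_0|>y]=1/2$; then $y$ is of order $n^{d/p}$. The probabilities of the events $\{|\xi_x|>y,\ |R_x|\le2\sigma_n\}$ sum to at least $3/8$, and those of their pairwise intersections sum to at most $1/8$. So, with probability at least $1/4$,
$$
\max_\Gamma|S|\ge By-2\sigma_n=\sigma_n\,n^{d/p-d\alpha/2+o(1)} .
$$
The exponent $d/p-d\alpha/2$ is positive, whereas $\max_\Gamma|\tilde S|=O_P(\sigma_n\sqrt{\log n})$. \qed

\end{document}
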